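\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\def\E{\mathbb E}\def\P{\mathbb P}\def\1{\mathbf 1}
\def\tA{\mathcal A}\def\tC{\mathcal C}\def\tY{\mathcal Y}\def\tG{\mathcal G}\def\tN{\mathcal N}
\begin{document}

\begin{center}
\textbf{\Large A sharp computational threshold for\\[2mm] multiway clustering with random block means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much signal an efficient algorithm needs to cluster a typical block tensor. The tensor has order $K\ge2$, dimension $d$, and $R$ clusters per mode, and its block means are drawn independently. Let $\gamma$ be the ratio of block-mean variance to noise variance, multiplied by $(d/R)^{K-1}$. For $1\ll R\le d^{1/2-\Omega(1)}$ we find a sharp threshold at
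\[
\gamma=\frac{\log\log R}{\log R}.
\]
A factor $1+\epsilon$ above it, a polynomial-time algorithm recovers the clusters. A factor $1-\epsilon$ below it, polynomials of degree $d^{\Omega(1)}$ do asymptotically no better than a constant, even when the block means are revealed. The threshold is the same for every order, every sub-Gaussian law of the block means, and both continuous and binary data. It is lower than the spectral threshold by an unbounded factor, already for matrices, because a vanishing fraction of atypical clusters can be found first and used to find the rest. For larger $R$ we determine the threshold up to logarithmic factors.
\end{abstract}

\section{Introduction}

Multi-tissue expression studies and multilayer networks produce tensors whose indices fall into unknown groups along every mode. Wang and Zeng~\cite{WZ} described such data by the tensor block model (TBM) and bounded the error of the least-squares estimator. That estimator is not known to be computable in polynomial time. They approximated it by alternating optimization, and in simulations with independent random block means they observed the rate predicted by their theory. Han et al.~\cite{HLWZ} later gave evidence that, for the worst choice of block means, efficient algorithms need polynomially more signal than least squares. This leaves open where the computational limit lies for typical block means, such as those in the simulations.

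This paper locates that limit, including its leading constant. We give an algorithm, and a matching lower bound for low-degree polynomials. The limit is not governed by any singular value of the signal. Among $R$ random clusters, a few have an average that is about $\sqrt{2\log R}$ standard deviations too high. Keeping only the slices with large sums enriches the sample in these clusters, and a spectral method can then find them although it fails on the full data. They serve as landmarks for all other clusters. The lower bound shows that no low-degree polynomial improves on this mechanism at leading order.

{\bf Related work.} Efficient guarantees for the TBM are typically based on spectral initialization from unfoldings~\cite{HLWZ,ZC,VL}. Summing a tensor down to a matrix was used for a single planted block in~\cite{LZ}, and the role of marginals in detection with a fixed number of labels was clarified in~\cite{Kun}. For matrices, the low-degree limits of graphon estimation and biclustering were studied, up to logarithmic factors, in~\cite{LG,EGV}. In the symmetric stochastic block model with $R\ll\sqrt d$ communities, the sharp low-degree threshold is the spectral (Kesten--Stigum) one~\cite{CMSW}. Our result shows that typical block means behave differently. Sharp thresholds for a single planted block are obtained in~\cite{HWX,SoW,FS}.

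Our arguments draw on several earlier ideas. Kanade et al.~\cite{KMS} showed that a few revealed labels allow recovery below the Kesten--Stigum bound when there are many communities; here the slice sums play the part of the side information. Screening before a spectral step goes back to sparse PCA~\cite{JL}. The lower bound uses the framework of~\cite{ScW} and the dual certificates of~\cite{SoW}. Certificates for spiked models with a fixed prior appear in~\cite{Li,FJSW}. Our Lemma~\ref{lem:cert} is in the spirit of the ``history certificate'' of~\cite{FJSW}, and we claim no priority for that idea. The main new difficulty here is to bound all tensor networks built from one large random core, sharply in its extreme slices. We do this by a leave-one-out argument (see e.g.~\cite{AFWZ}) in weighted norms, and we cut cycles with random signs as in Hutchinson's trace estimator~\cite{Hut}.

\section{Preliminaries}

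The order $K\ge2$ is fixed. All limits are taken as $R\to\infty$ with $d\ge R$. We write
\[
m=d/R,\qquad L=\log R,\qquad \ell=\log\log R.
\]
The Euclidean, operator and Frobenius norms are $|\cdot|_2$, $\|\cdot\|$ and $\|\cdot\|_F$. The all-ones vector is $\1$, and the $a$th coordinate vector is $\1_a$. Products and powers of vectors are entrywise. For a tensor $\tA$, we write $\tA(x_1,\ldots,x_K)$ for its contraction with one vector per mode; a dot leaves that mode free. The constants $c,C$, and those hidden in $\lesssim$, depend only on quantities declared fixed. ``With high probability'' means with probability $1-o(1)$.

Given labels $z_1,\ldots,z_d\in[R]$, let $x_{ii'}=1\{z_i=z_{i'}\}$. The clustering error rate of $\hat x\in\{0,1\}^{d\times d}$ is
\[
\mathrm{CER}=d^{-2}\#\{(i,i'):\hat x_{ii'}\ne x_{ii'}\}.
\]
Declaring all pairs to be in different clusters gives an error of about $1/R$, so this is the baseline.

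Following~\cite{ScW}, we measure hardness by the error of polynomials of degree at most $D$ in the observed entries. Failure at degree $D\gg\log d$ is standard evidence against polynomial-time algorithms. It is not a proof that none exists.

\section{Tensor block model with a random core}

Each index $i\in[d]$ of each mode $k\in[K]$ has a label $z^{(k)}_i$, independent and uniform on $[R]$. Given the labels and a core tensor $\tC=(c_{a_1,\ldots,a_K})$, the entries of the data tensor $\tY$ are independent, with
\[
\E\, y_{i_1,\ldots,i_K}=c_{z^{(1)}_{i_1},\ldots,z^{(K)}_{i_K}}.
\]

\begin{ass}[Random core]\label{ass}
$c_{a_1,\ldots,a_K}=c_0+s\,\xi_{a_1,\ldots,a_K}$. The entries of $\xi$ are independent of the labels and i.i.d.\ from a fixed sub-Gaussian law with mean $0$ and variance $1$.
\end{ass}

This covers the uniform block means simulated in~\cite{WZ}, and also the sparse version in which a fixed fraction of them is set to zero. Our results hold for both of the following models.

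\begin{exam}[Gaussian tensor block model]
The entries of $\tY$ are normal with variance $\sigma^2$.
\end{exam}

\begin{exam}[Stochastic tensor block model]
The entries of $\tY$ are Bernoulli. Here $c_0\in(0,1)$ is fixed, $\xi$ is bounded, and $s$ is such that all means lie in $[0,1]$. We put $\sigma^2=c_0(1-c_0)$.
\end{exam}

The parameters $R,c_0,s,\sigma$ are known. We measure the signal by the energy of one slice, and by its rescaling:
\[
\Delta^2=\frac{s^2d^{K-1}}{\sigma^2},\qquad \gamma=\frac{\Delta^2}{R^{K-1}}.
\]

\section{Computational threshold}

The first theorem gives the guarantee for the algorithm of Section~\ref{sec:alg}, which does not know the core.

\begin{theorem}[Recovery above the threshold]\label{thm:up}
Fix $\epsilon>0$. Suppose that Assumption~\ref{ass} holds, $R\le\sqrt d$, and
\[
\gamma\ge(1+\epsilon)\frac{\log\log R}{\log R}.
\]
Algorithm~\ref{alg} uses $O(d^K+d^3)$ arithmetic operations and, with high probability, achieves $\mathrm{CER}\le\exp(-R^{1/4})$ in every mode. In particular, it recovers all $K$ partitions exactly if $R\ge(\log d)^5$.
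\end{theorem}

The second theorem shows that the constant cannot be improved by low-degree polynomials. Let $x=1\{z^{(1)}_1=z^{(1)}_2\}$.

\begin{theorem}[Low-degree hardness below the threshold]\label{thm:low}
Fix $\epsilon\in(0,1)$. Suppose that Assumption~\ref{ass} holds, and
\[
\gamma\le(1-\epsilon)\frac{\log\log R}{\log R},\qquad 1\le D\le\Big(\frac{d}{R^2\log^4R}\Big)^{1/9}.
\]
With high probability over the core, every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:hard}
\E\big[(f(\tY)-x)^2\mid\tC\big]\ge\frac1R\Big(1-\frac{\log^5R}{R}\Big).
\end{equation}
The coefficients of $f$ may depend on $\tC$.
\end{theorem}

The estimator $f=0$ has error $1/R$, so~\eqref{eq:hard} excludes even weak recovery. When $R\le d^{1/2-\Omega(1)}$, the degree may be a power of $d$.

The following informal calculation explains the threshold. The standardized sum of a slice in cluster $a$ is close to $N(\sqrt\gamma\,h_a,1)$, where the $h_a$ are nearly independent standard normals. The largest shift is $\mu\approx\sqrt{2\gamma\log R}$. Keep the slices whose sum exceeds $2\mu$. This retains a fraction $e^{-\mu^2/2}$ of an extreme cluster and a fraction $e^{-2\mu^2}$ of all slices. In the Gram matrix of the retained slices, summed down to two modes, the eigenvalue of the cluster scales with the first fraction. The noise scales with the square root of the second. Their ratio therefore grows from order $\gamma$ to order
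\[
\gamma e^{\mu^2/2}=\gamma R^{\gamma}.
\]
This quantity crosses $1$ at $\gamma\sim\log\log R/\log R$.

Table~\ref{tab} compares our threshold with earlier benchmarks. By Theorem~1 of~\cite{WZ}, least squares has squared error $O(\sigma^2(R^K+d\log R))$. This is negligible against the signal energy $\sigma^2d\Delta^2$ once $\Delta^2\gg\log R+R^K/d$. So for $R\le d^{1/2-\Omega(1)}$ a typical core exhibits a statistical--computational gap of at least $R^{1-o(1)}$.

On the other hand, our threshold for $\Delta^2$ does not grow with $d$, unlike the worst-case threshold of~\cite{HLWZ} for $K\ge3$. The singular values of the unfolded signal reach the spectral threshold $\sigma d^{K/4}$ only when $\Delta^2\asymp Rd^{K/2-1}$. After the tensor is summed down to a standardized $d\times d$ matrix, the signal has operator norm about $2\sqrt{\gamma d}$, which reaches the spectral threshold $\sqrt d$ at $\gamma=1/4$. Theorem~\ref{thm:up} thus gives exact recovery while the operator norm of the signal is a vanishing fraction of that of the noise.

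\begin{table}[h]
\centering
\begin{tabular}{l|cc}
Method & Signal level $\Delta^2$ & Polynomial time\\\hline
Least squares~\cite{WZ} & $\log R+R^K/d$ & not known\\
Worst-case core, bounded $R$~\cite{HLWZ} & $d^{K/2-1+o(1)}$ & yes\\
Spectral threshold, unfolding & $Rd^{K/2-1}$ & yes\\
Spectral threshold, two-way sums & $R^{K-1}/4$ & yes\\
This paper (sharp) & $R^{K-1}\log\log R/\log R$ & yes\\\hline
\end{tabular}
\caption{Signal levels for multiway clustering when $R\le d^{1/2-\Omega(1)}$.}\label{tab}
\end{table}

\section{Polynomial-time implementation}\label{sec:alg}

We describe the procedure for mode $1$; the other modes are symmetric. Put $\gamma_0=(1+\epsilon)\ell/L$, and fix $\delta\in(0,1/100]$ with $(1+3\delta)^2<1+\epsilon$. The data enter only through the matrix
\begin{equation}\label{eq:X}
X_{ij}=\frac{\sqrt{\gamma_0/\gamma}}{\sigma d^{(K-2)/2}}\sum_{i_3,\ldots,i_K}(y_{i,j,i_3,\ldots,i_K}-c_0)+\sqrt{1-\gamma_0/\gamma}\;G_{ij},
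\end{equation}
where the $G_{ij}$ are independent standard normals. The added noise lowers the signal to exactly $\gamma_0$.

Split the columns into a set $J_0$ of size $\lfloor(1+3\delta)^2d/(1+\epsilon)\rfloor$ and three further sets $J_1,J_2,J_3$ of nearly equal size. Split the rows into three nearly equal parts. For a row set $S$ and a column set $J$, define
\[
W(S,J)=\frac{m}{\gamma_0|J|}\big(X_{SJ}X_{SJ}^T-|J|\,\mathrm{Id}\big).
\]

\begin{algorithm}[h]
\caption{Multiway clustering from extreme clusters}\label{alg}
For each of the three parts $I$ of the rows:
\begin{algorithmic}[1]
\State (Screen) Let $S_0=\{i\in I:|J_0|^{-1/2}\sum_{j\in J_0}X_{ij}\ge\sqrt{8\ell}\}$.
\State (Purify) Let $P$ project onto the eigenvectors of $W(S_0,J_1)$ with eigenvalue above $mL^{-1+\delta}$. Let $S_1=\{i\in S_0:P_{ii}\ge1/(4m)\}$.
\State (Denoise) Let $M$ be $W(S_1,J_2)$ with all eigenvalues at most $2mR^{-1/5}$ set to zero.
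\State (Compare columns) For $j,j'\in J_3$, set $\hat Q_{jj}=1$ and, for $j\neq j'$,
\[
\hat Q_{jj'}=1\big\{X_{S_1j}^TMX_{S_1j'}\ge\gamma_0\|M\|_F^2/(2m)\big\}.
\]
\State (Compare rows) For $i,i'\notin I$, set $\hat x_{ii}=1$ and, for $i\ne i'$,
\[
\hat x_{ii'}=1\big\{X_{iJ_3}\hat QX_{i'J_3}^T\ge\gamma_0|J_3|^2/(2d)\big\}.
\]
\end{algorithmic}
\end{algorithm}

Every pair of rows avoids at least one part $I$, so every pair receives a decision. When the partitions are recovered exactly, block averages estimate the mean tensor with the oracle mean squared error $O(\sigma^2R^K/d^K)$.

\section{Extension to small clusters}

When $R$ exceeds $\sqrt d$, it is better to compare slices directly, and the threshold for $\Delta^2$ stops growing with $R$.

\begin{theorem}[Many small clusters]\label{thm:many}
Suppose that Assumption~\ref{ass} holds and $d^{1/3}\le R\le d$. There is a constant $C$ with the following properties.
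\begin{enumerate}
\item[(a)] If $\Delta^2\ge Cd^{(K-1)/2}\sqrt{\log d}$, then thresholding the inner products of the slices of $(\tY-c_0)/\sigma$ at $\Delta^2/2$ recovers all partitions with high probability.
\item[(b)] If $D\ge1$ and $\Delta^2\le\min(R,\sqrt d)^{K-1}/(D\log d)^C$, then the conclusion of Theorem~\ref{thm:low} holds.
\end{enumerate}
\end{theorem}

Together, the three theorems place the threshold at $\Delta^2=\min(R,\sqrt d)^{K-1}$, up to logarithmic factors, for all $1\ll R\le d$.

\section{Conclusion}

For a typical core, efficient multiway clustering becomes possible at $\Delta^2\sim R^{K-1}\log\log R/\log R$, and two-way sums of the tensor suffice to reach this point. The threshold is set by the most extreme clusters, which is why the spectrum does not predict it. The result is asymptotic, and its hardness part concerns polynomials rather than all algorithms. Modes of very different sizes, sparse binary data, and the exact logarithmic factor for $R\ge\sqrt d$ remain open.

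\appendix
\section{Proofs}

We replace $\tY$ by $(\tY-c_0)/\sigma$ and $s$ by $s/\sigma$. The mean tensor $\Theta$ then has entries $s\xi_{z^{(1)}_{i_1},\ldots,z^{(K)}_{i_K}}$. Given $\Theta$, the noise entries are independent, centered and $O(1)$-sub-Gaussian. Their variance is $1$ in the Gaussian model and $1+O(s)$ in the Bernoulli model. Throughout, $R$ is sufficiently large.

\subsection{Standard facts}

We use the inequalities of Hoeffding, Bernstein and Berry--Esseen, and the facts below. In (S1) and (S2), the entries of $E,\varepsilon,\varepsilon'$ are independent, centered and $O(1)$-sub-Gaussian.

\begin{enumerate}
\item[(S1)] (Net argument, \cite[Ch.~4]{Ver}.) Let $E$ and a deterministic $B$ be $n\times n'$ matrices, and let $t\ge n$. With probability at least $1-Ce^{-t}$, we have $\|EE^T-\E EE^T\|\lesssim\sqrt{n't}+t$ and $\|BE^T\|\lesssim\|B\|\sqrt t$.
\item[(S2)] (Hanson--Wright, \cite[Ch.~6]{Ver}.) Let $M$ be symmetric and $t\ge1$. With probability at least $1-Ce^{-t}$,
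\[
|(\theta+\varepsilon)^TM(\theta'+\varepsilon')-\theta^TM\theta'|\lesssim t\|M\|_F+\sqrt t\,(|M\theta|_2+|M\theta'|_2).
\]
\item[(S3)] (Moderate deviations, \cite[Ch.~VIII]{Pet}.) A sum of $R$ independent, centered, $O(R^{-1/2})$-sub-Gaussian variables with total variance $1$ exceeds $t\asymp\sqrt L$ with probability $e^{-(1+o(1))t^2/2}$.
\item[(S4)] (Tensor norm, \cite{TS}.) With high probability, $|\xi(x_1,\ldots,x_K)|\lesssim\sqrt R\prod_k|x_k|_2$ for all $x_1,\ldots,x_K$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:up}}

Since $m\ge R$, with high probability every label has frequency $(1+O(R^{-1/3}))/R$ in every mode and in each part of the row and column splits. We condition on such labels. Then~\eqref{eq:X} reads
\[
X_{ij}=\sqrt{\gamma_0/m}\;\beta_{z^{(1)}_iz^{(2)}_j}+E_{ij}.
\]
The $R\times R$ matrix $\beta$ has i.i.d.\ centered $O(1)$-sub-Gaussian entries with variance $1+O(R^{-1/3})$. Given the core, the $E_{ij}$ are independent, centered and $O(1)$-sub-Gaussian. Their variance is $1+O(R^{-1/2})$, because $s\gamma_0/\gamma\le s\sqrt{\gamma_0/\gamma}\le m^{-1/2}$.

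With high probability $\max|\beta_{ab}|\lesssim\sqrt L$. For a row set $S$, let $n_a(S)$ be the number of its rows with label $a$, and let $Z$ be its $|S|\times R$ membership matrix. The nonzero eigenvalues of $ZZ^T$ are the nonzero counts $n_a(S)$. If $S\subset I$, then $n_a(S)\le m$.

The proof uses two lemmas.

\begin{lemma}\label{lem:gram}
Let $J\in\{J_1,J_2\}$. Let $S\subset I$ be independent of the noise in the columns $J$, given the core. With high probability, for all $U\subset[R]$ with $|U|\le R/L$,
\[
\frac{\|W(S,J)-ZZ^T\|}m\lesssim\frac1{\gamma_0}\sqrt{\frac{|S|}d}+\sqrt{\frac{|U|L}R}+\max_{a\notin U}\sqrt{\frac{n_a(S)}m}+R^{-1/3}.
\]
\end{lemma}

\begin{proof}
The signal contributes $Z(\mathrm{Id}+\Xi)Z^T$ to $W(S,J)$. Here $\mathrm{Id}+\Xi=\beta\,\mathrm{diag}(\pi)\beta^T$, and $\pi$ lists the label frequencies in $J$. By (S1) and a union bound over $U$, we have $\|\Xi\|\lesssim1$ and $\|\Xi_{UU}\|\lesssim\sqrt{|U|L/R}+R^{-1/3}$. Splitting the labels into $U$ and its complement bounds $\|Z\Xi Z^T\|/m$ by the last three terms.

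The signal part of $X_{SJ}$ has norm $O(\sqrt d)$. By (S1) with $t=|S|+R$, the remaining part of $X_{SJ}X_{SJ}^T-|J|\,\mathrm{Id}$ has norm $O(\sqrt{d(|S|+R)}+dR^{-1/2})$. Multiply by $m/(\gamma_0|J|)$ and use $R/d\le1/R$.
\end{proof}

The set $S_1$ depends on $\beta$, so the next lemma is uniform over the weights.

\begin{lemma}\label{lem:unif}
With high probability, the following holds for every $u\in[0,1]^R$ with $\sum_au_a\le4R^{6\delta}$ and $N:=\sum_au_a^2\ge R^\delta$. All but at most $\sqrt R$ pairs $(b,b')\in[R]^2$ satisfy
\[
\Big|\sum_au_a^2\beta_{ab}\beta_{ab'}-N\,1\{b=b'\}\Big|\le N/8.
\]
\end{lemma}

\begin{proof}
We work on the event $\max|\beta_{ab}|\lesssim\sqrt L$. Round the entries of $u$ down to multiples of $R^{-7\delta}$. This changes $(u_a^2)$ by at most $1$ in $\ell_1$ norm, and so changes each sum by $O(L)$. There are at most $(R+1)^{4R^{13\delta}}$ rounded vectors. Fix one, and call a pair bad if its deviation exceeds $N/9$.

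Given column $b$ of $\beta$, a pair with $b'\ne b$ is bad with probability at most $q=2\exp(-cR^\delta/L)$. By Bernstein's inequality the same bound holds when $b=b'$. Put $k=\lceil R^{15\delta}\rceil$. By independence of the columns, the following configurations each consist entirely of bad pairs with probability at most $q^k$: a given matching with $k$ edges, a given star with $k$ edges, and a given set of $k$ diagonal pairs. There are $O(R^{2k})$ configurations. Hence with high probability none of them is entirely bad, for any rounded vector.

A graph with no matching and no star of $k$ edges has fewer than $2k^2$ edges. So there are at most $4k^2+k\le\sqrt R$ bad pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Each step of the algorithm reads entries of $X$ that the earlier steps of the same run did not. All statements below hold with high probability.

{\bf Step 1.} Let $t_a\sqrt{2\ell}$ be the mean of the screening statistic for label $a$, given the core. Over the core, these means are independent with variance $(1+o(1))(1+3\delta)^2\ell/L$. By (S3), for fixed $t\in(0,1+3\delta)$,
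\[
\#\{a:t_a\ge t\}=R^{1-t^2/(1+3\delta)^2+o(1)}.
\]
By sub-Gaussianity, at most $RL^{-4}$ labels have $t_a\ge1/\ell$. Let $\bar\Phi$ be the standard normal tail. The Berry--Esseen and Hoeffding inequalities give, for all $a$,
\[
n_a(S_0)=\tfrac m3\,\bar\Phi\big((2-t_a)\sqrt{2\ell}\big)+O(mR^{-1/3}).
\]
Using the levels $1+2\delta$, $1$, $1/2$ and $1/\ell$ for $t_a$, we obtain:
\begin{enumerate}
\item[(a)] at least $R^{3\delta/2}$ labels have $n_a(S_0)\ge mL^{-1+3\delta}$;
\item[(b)] at most $R^{6\delta}$ labels have $n_a(S_0)>m/L$;
\item[(c)] at most $R^{4/5}$ labels have $n_a(S_0)>mL^{-9/4}$;
\item[(d)] $|S_0|\lesssim dL^{-4}$.
\end{enumerate}

{\bf Step 2.} Lemma~\ref{lem:gram} with (c) and (d) gives $\|W(S_0,J_1)-ZZ^T\|\lesssim m/L$. By (b) and Weyl's inequality, $\mathrm{tr}\,P\le R^{6\delta}$. Hence $|S_1|\le4mR^{6\delta}$.

Let $a$ be a label as in (a), and let $v$ be the indicator of its rows in $S_0$. Then $|(W(S_0,J_1)-n_a(S_0))v|_2\lesssim(m/L)|v|_2$, so $|v-Pv|_2\lesssim L^{-3\delta}|v|_2$. Therefore at least half of these rows satisfy $(Pv)_i\ge1/2$. Since $(Pv)_i^2\le P_{ii}|v|_2^2\le mP_{ii}$, they belong to $S_1$. It follows that $u_a=n_a(S_1)/m$ satisfies the conditions of Lemma~\ref{lem:unif}. From now on $Z$ refers to $S_1$, and $N=\sum_au_a^2$.

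{\bf Step 3.} Apply Lemma~\ref{lem:gram} with $U=\{a:u_a\ge R^{-1/2}\}$, which has at most $4R^{1/2+6\delta}$ elements. This gives $\|W(S_1,J_2)-ZZ^T\|\le\tau:=mR^{-1/5}$. Hence $\|M-ZZ^T\|\le3\tau$.

Both $M$ and the part of $ZZ^T$ with eigenvalues above $\tau$ have rank at most $|S_1|/\tau$. The rest of $ZZ^T$ has squared Frobenius norm at most $\tau|S_1|$. So $\|M-ZZ^T\|_F^2\lesssim\tau|S_1|=o(m^2)$, and $\|M\|_F^2=(1+o(1))m^2N$.

{\bf Step 4.} Let $j\ne j'$ in $J_3$ have labels $b,b'$. Let $\theta,\theta'$ be the means of $X_{S_1j},X_{S_1j'}$. We have $|\theta|_2^2\lesssim\ell R^{6\delta}$ and $|M\theta|_2\le|ZZ^T\theta|_2+3\tau|\theta|_2\lesssim m\sqrt{\ell N}$. Moreover,
\[
\theta^TM\theta'=\gamma_0m\sum_au_a^2\beta_{ab}\beta_{ab'}+o(m).
\]
By (S2), with probability $1-O(R^{-3})$ the noise changes this value by $O(mL\sqrt N)=o(\gamma_0mN)$. In that case $\hat Q_{jj'}$ is correct, unless $(b,b')$ is one of the pairs excluded in Lemma~\ref{lem:unif}. Let $Q$ be the true co-membership matrix of $J_3$. By Markov's inequality, $\hat Q$ and $Q$ differ in $O(m^2\sqrt R)$ entries. Consequently $\|\hat Q\|_F\lesssim m\sqrt R$ and $\|\hat Q\|\lesssim mR^{1/4}$.

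{\bf Step 5.} Let $i\ne i'$ lie outside $I$, and now let $\theta,\theta'$ be the means of $X_{iJ_3},X_{i'J_3}$. Put $\nu=\gamma_0|J_3|^2/d\asymp\gamma_0mR$. By Bernstein's inequality, $\theta^TQ\theta'=\nu(x_{ii'}+o(1))$, uniformly over the labels. Replacing $Q$ by $\hat Q$ changes this by $O(m^2\sqrt R\cdot\gamma_0L/m)=o(\nu)$.

We have $|\theta|_2^2\lesssim\ell R$. By (S2) with $t=R^{1/3}$, the noise contributes $O(mR^{11/12}\sqrt\ell)=o(\nu)$, except with probability $C\exp(-R^{1/3})$. Markov's inequality now gives the bound on the CER. If $R\ge(\log d)^5$, that bound is smaller than $d^{-2}$, so no pair is wrong.

Forming $X$ costs $O(d^K)$ operations, and the remaining linear algebra costs $O(d^3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

We first bound the correlation of a polynomial with $x$ by a sum over hypergraphs (Lemma~\ref{lem:cert}). We then bound tree-shaped networks in the core (Lemma~\ref{lem:tree}). Finally we reduce every hypergraph to trees and sum.

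\subsubsection{Notations}

Put $\tA=R^{-(K-1)/2}\xi$. For each mode, let $h=\tA(\1,\ldots,\cdot,\ldots,\1)\in\mathbb R^R$ be the vector of standardized slice sums. Labels of different modes are regarded as distinct, and the mode is left implicit. Set
\[
H=\sqrt{2L}+1,\qquad\Lambda=L^{1-\epsilon/2}.
\]
A label $a$ is \emph{regular} if $|h(a)|\le\ell$, and \emph{exceptional} otherwise. Let $\tG_0$ be the event that the following hold.
\begin{enumerate}
\item[(G1)] $\max|\xi|\le C\sqrt L$, and $\|h\|_\infty\le H$ in every mode.
\item[(G2)] Each mode has at most $RL^{-10}$ exceptional labels.
\item[(G3)] Contracting $\tA$ with vectors $g_i$ in any $K-2$ modes leaves a matrix of norm at most $C\prod_i(|g_i|_2/\sqrt R)$.
\item[(G4)] If all these $g_i$ equal $\1$, every submatrix with at most $RL^{-10}$ rows and columns has norm at most $1/L$.
\end{enumerate}
This event has high probability. For (G1), Bernstein's inequality gives $\P(|h(a)|>H)\le2\exp(-H^2/(2+CH/\sqrt R))=o(1/R)$. Property (G2) follows from Markov's inequality, and (G3) is (S4). In (G4) the entries are independent and $O(R^{-1/2})$-sub-Gaussian, so (S1) and a union bound give norm $O(L^{-9/2})$.

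A \emph{vertex} is a pair $(k,i)\in[K]\times[d]$. An \emph{edge} is an entry of the tensor, viewed as a set of $K$ vertices. The \emph{roots} are $(1,1)$ and $(1,2)$. A multi-index $\alpha$ over the edges is a hypergraph with $|\alpha|$ edges, counted with multiplicity. We let $V(\alpha)$ be its vertex set together with the roots. We call $\alpha$ \emph{rooted} if each of its components contains a root.

Let $x_a$ be the indicator that both roots have label $a$, so that $x=\sum_ax_a$. Define
\[
\kappa_a=\sup\big\{\E[x_af(\tY)\mid\xi]:\ \deg f\le D,\ \E[f(\tY)^2\mid\xi]\le1\big\}.
\]

\subsubsection{Auxiliary results}

Fix $\xi\in\tG_0$. Take two independent labelings of the vertices, an \emph{old} one $z'$ and a \emph{new} one $z$, with $z'$ uniform. For a vertex set $S$, let $\Theta^S$ be the mean tensor built from the new labels on $S$ and the old labels elsewhere.

An \emph{exploration} starts from $S=\emptyset$ and $\alpha=0$. While $S\ne V(\alpha)$, it takes the first vertex $u\in V(\alpha)\setminus S$ in a fixed order. It adds to $\alpha$ a multi-index $\alpha_u$, possibly zero, supported on edges containing $u$. It then adds $u$ to $S$. We say that $u$ \emph{owns} the edge copies in $\alpha_u$, and we write $S_u$ for the set $S$ just before $u$ is added. The final $\alpha$ is rooted. Put
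\begin{equation}\label{eq:U}
U_\alpha(z)=\sum\ \E_{z'}\Big[x_a(z')\prod_{e}\big(\Theta_e^{S_{u(e)}}-\Theta_e^{S_{u(e)}\cup\{u(e)\}}\big)\Big].
\end{equation}
The product runs over the $|\alpha|$ edge copies, regarded as distinct. The sum runs over the assignments of owners $u(e)\in e$ that come from an exploration.

\begin{lemma}\label{lem:cert}
Suppose $s=o(1)$. Let $\iota_\alpha(z)$ be the indicator that $z_u$ is regular for all $u\in V(\alpha)$. On $\tG_0$, with $z$ uniform,
\[
\kappa_a^2\le\sum_{\alpha\text{ rooted},\ |\alpha|\le D}\frac{(1+o(1))^{|\alpha|+1}}{\alpha!}\,\E_z[\iota_\alpha U_\alpha^2],
\]
where the $o(1)$ is uniform in $\alpha$ and $\xi$.
\end{lemma}

\begin{proof}
Let $F(\theta)=\E[f(\tY)\mid\Theta=\theta]$, a polynomial of degree at most $D$. Expand $f$ in the noise, using Hermite polynomials in the Gaussian model and multilinear monomials in the Bernoulli model. Orthogonality gives
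\begin{equation}\label{eq:pars}
\E[f(\tY)^2\mid\Theta=\theta]=\sum_\alpha\frac{(\partial^\alpha F(\theta))^2}{\alpha!}\prod_e\mathrm{Var}(y_e\mid\theta)^{\alpha_e}.
\end{equation}
All variances here are $1+o(1)$.

For the moment, draw the new labels independently and uniformly among the regular ones. We have $\E[x_af\mid\xi]=\E[x_a(z')F(\Theta^\emptyset)]$. The tensors $\Theta^S$ and $\Theta^{S\cup\{u\}}$ differ only on edges containing $u$. So Taylor's formula reads
\[
\partial^\alpha F(\Theta^S)=\sum_{\alpha_u}\frac{(\Theta^S-\Theta^{S\cup\{u\}})^{\alpha_u}}{\alpha_u!}\,\partial^{\alpha+\alpha_u}F(\Theta^{S\cup\{u\}}).
\]
Apply it repeatedly, choosing $u$ by the exploration rule. This writes $F(\Theta^\emptyset)$ as a finite sum over explorations with $|\alpha|\le D$.

In the term of an exploration that ends at $\alpha$, the coefficient and $x_a(z')$ involve only labels on $V(\alpha)$. The factor $\partial^\alpha F(\Theta^{V(\alpha)})$ does not involve the old labels on $V(\alpha)$. These labels can therefore be averaged inside the coefficient. Each exploration corresponds to $\alpha!/\prod_u\alpha_u!$ assignments of owners. Returning to uniform $z$, we get
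\[
\E[x_af\mid\xi]=\sum_\alpha\frac1{\alpha!}\,\E_z\Big[\frac{\iota_\alpha}{\E_z\iota_\alpha}\,U_\alpha\,\partial^\alpha F(\Theta(z))\Big],
\]
where $\Theta(z)$ is the mean tensor built from $z$. By (G2), $\E_z\iota_\alpha\ge(1-L^{-10})^{K|\alpha|+2}$. The Cauchy--Schwarz inequality and~\eqref{eq:pars} finish the proof.
\end{proof}

Next we define \emph{trees}. They have three kinds of nodes. Each node has a mode and sends a \emph{message} in $\mathbb R^R$ to its parent.
\begin{itemize}
\item A \emph{port} has no children. Its message is a given deterministic vector in $[-1,1]^R$.
\item A \emph{vertex node} has $q\ge0$ children, which are ports or edge nodes of its own mode. It may be \emph{marked} with an exponent $i\ge0$. Its message is $w$ times the product of its children's messages, where $w=h^i$ if it is marked and $w=\1$ otherwise. It is \emph{trivial} if it is unmarked and childless.
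\item An \emph{edge node} has one child vertex node in each of the other $K-1$ modes. Its message is the contraction of $\tA$ with their messages. It is \emph{bare} if all its children are trivial, in which case its message is $h$.
\end{itemize}
We identify a node with the subtree $T$ below it. The size $|T|$ is the number of vertex and edge nodes, plus the sum of the exponents, plus $D$ for each port.

Each node has a deterministic \emph{budget} $B\ge1$. With $\Pi$ the product of the budgets of its children,
\[
B=\begin{cases}
C_*D^2\sqrt L&\text{for a port},\\
C_*\sqrt L&\text{for a bare edge node},\\
C_*\sqrt\Lambda\,\Pi&\text{for any other edge node},\\
(q+1)^2\,\omega\,\Pi&\text{for a vertex node}.
\end{cases}
\]
Here $C_*$ is a large constant, $\omega=1$ for an unmarked node, and for exponent $i$,
\[
\omega=\omega(i)=C_*(i+1)^2\big[\sqrt L\,(2\ell)^i+(H+\ell)^i/\Lambda\big].
\]

\begin{lemma}\label{lem:tree}
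There is an event $\tG\subset\tG_0$ of high probability, depending only on $\xi$, with the following property. Take any deterministic forest with at most $D$ edge nodes. The probability that $\tG$ holds and some edge node of the forest has a message $\mu$ with $\|\mu\|_\infty>B$ is at most $R^{-2(K+2)D}$.
\end{lemma}

\begin{proof}
{\bf Leave-one-out messages.} For a label $a$ of any mode, let $\tA^{[a]}$ be $\tA$ with slice $a$ set to zero, and let $h^{[a]}$ be computed from $\tA^{[a]}$. Recompute all messages with $\tA^{[a]}$ and $h^{[a]}$, clipping the entries of each edge message to $[-B,B]$ as it is produced. We mark the results by the superscript $[a]$. They are independent of slice $a$.

Let $T$ be an edge node, say of mode $1$, whose children send $g_2,\ldots,g_K$. Let $a$ be a label of mode $1$. Condition on the entries outside slice $a$. Then the inequality
\begin{equation}\label{eq:fresh}
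|\tA(\1_a,g_2^{[a]},\ldots,g_K^{[a]})|\le C_1|T|\sqrt L\prod_{i=2}^K\frac{|g_i^{[a]}|_2}{\sqrt R}
\end{equation}
fails with probability at most $2R^{-cC_1^2|T|^2}$.

Let $\tG$ be the event that $\tG_0$ holds and that~\eqref{eq:fresh} holds for all port-free trees and all labels. There are at most $C^t$ port-free trees of size $t$, so $\tG$ has high probability when $C_1$ is large. A subtree containing a port has size at least $D$. In the given forest, \eqref{eq:fresh} therefore fails at such a subtree with probability at most $2DR^{1-cC_1^2D^2}\le R^{-2(K+2)D}$. It remains to prove the bound deterministically, assuming $\tG_0$ and~\eqref{eq:fresh} at every edge node.

{\bf Induction hypothesis.} Let $\rho(b)=1$ for regular labels and $\rho(b)=\sqrt\Lambda$ for exceptional ones. Define
\[
|v|_+=|\rho v|_2,\qquad|v|_-=|v/\rho|_2,\qquad r(T)=\frac{\sqrt R}{|T|^2\sqrt L}.
\]
We prove the following for all labels $a$. The message $\mu$ of a port or an edge node satisfies
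\begin{equation}\label{eq:IE}
\|\mu\|_\infty\le B,\qquad|\mu|_+\le r(T)B,\qquad|\mu-\mu^{[a]}|_+\le\rho(a)B.
\end{equation}
The message $g$ of a nontrivial vertex node satisfies
\begin{equation}\label{eq:IV}
|g|\le\rho^2B\ \text{entrywise},\qquad|g|_-\le r(T)B,\qquad|g-g^{[a]}|_-\le\rho(a)B.
\end{equation}
Note that $\|\mu^{[a]}\|_\infty\le B$ by construction. Once $\|\mu\|_\infty\le B$ is known, clipping can only decrease the distance to $\mu$. The constants $C$ below do not depend on $C_*$.

{\bf Ports and bare edge nodes.} For a port, use $|\rho|_2\le2\sqrt R$. For a bare edge node, (G1)--(G3) give $\|h\|_\infty\le H$ and $|h|_+\le C\sqrt R$. If $a$ is in the mode of $h$, then $h-h^{[a]}=h(a)\1_a$. Otherwise $|h-h^{[a]}|_2\le C$ by (G3). Since $\Lambda\le L$, \eqref{eq:IE} follows.

{\bf Vertex nodes.} We first check that $w=h^i$ satisfies
\begin{equation}\label{eq:w}
|w|\le\rho^2\omega,\qquad|w|_-\le\frac{\omega\sqrt R}{(i+1)^2\sqrt L},\qquad|w-w^{[a]}|_-\le\rho(a)\omega.
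\end{equation}
The first two bounds follow from (G1) and (G2). If $a$ is in the mode of $w$, the third follows from the first. Otherwise $|h-h^{[a]}|_2\le C\le\ell$, and the mean value theorem gives
\[
|w-w^{[a]}|_-\le Ci\big[(2\ell)^{i-1}+(H+\ell)^{i-1}/\sqrt\Lambda\big]\le\omega,
\]
where we used $H\ge\sqrt\Lambda$. For an unmarked node the first and third bounds in~\eqref{eq:w} are obvious.

Now let $g=w\mu_1\cdots\mu_q$. The first bound in~\eqref{eq:w} gives the first bound in~\eqref{eq:IV}, and also $|wv|_-\le\omega|v|_+$ for every $v$. Regard a marked $w$ as a factor of size $i+1$. Some factor has size at least $|T|/(q+1)$. Use its weighted Euclidean bound, together with the entrywise bounds for the other factors. This gives the second bound in~\eqref{eq:IV}.

For the third, write
\[
g-g^{[a]}=w\Big(\prod_j\mu_j-\prod_j\mu_j^{[a]}\Big)+(w-w^{[a]})\prod_j\mu_j^{[a]}.
\]
Telescoping the first difference gives $|g-g^{[a]}|_-\le(q+1)\rho(a)\omega\Pi$.

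{\bf Edge nodes that are not bare.} Let $\mu=\tA(\cdot,g_2,\ldots,g_K)$, where the children have budgets $B_2,\ldots,B_K$. For a nontrivial child, \eqref{eq:IV} and (G2) give
\begin{equation}\label{eq:l2}
|g_i|_2\le2B_i\sqrt{R/L},\qquad|g_i-g_i^{[a]}|_2\le\Lambda B_i,\qquad|g_i^{[a]}|_2\le3B_i\sqrt{R/L}.
\end{equation}
Fix a child $j$. Let $M$ be the matrix obtained by contracting $\tA$ with either $g_i$ or $g_i^{[a]}$ for each other child $i$. By (G3), $\|M\|\le C\Pi/B_j$.

The submatrix of $M$ with exceptional rows and exceptional columns has norm at most $C\Pi/(B_j\sqrt L)$. This follows from (G3) and~\eqref{eq:l2} if some other child is nontrivial, and from (G4) if not. Only this submatrix receives the weight $\sqrt\Lambda$ on both sides. As $\Lambda/\sqrt L\le\sqrt\Lambda$, we obtain
\begin{equation}\label{eq:transfer}
|Mv|_+\le C\sqrt\Lambda\,(\Pi/B_j)\,|v|_-\qquad\text{for all }v.
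\end{equation}

Let $j$ be the largest nontrivial child. Its size is at least $|T|/K$, so~\eqref{eq:transfer} gives
\[
|\mu|_+\le Cr(T)\sqrt\Lambda\,\Pi.
\]
Put $\tilde\mu=\tA(\cdot,g_2^{[a]},\ldots,g_K^{[a]})$. Changing one child at a time and applying~\eqref{eq:transfer} gives
\begin{equation}\label{eq:tilde}
|\mu-\tilde\mu|_+\le C\rho(a)\sqrt\Lambda\,\Pi.
\end{equation}

We next show that $\|\mu\|_\infty\le C\sqrt\Lambda\,\Pi$. If $|T|\ge R^{1/4}$, this holds because $r(T)\le1$. Otherwise let $a$ be a label of mode $1$. The largest nontrivial child satisfies $|g_j^{[a]}|_2\le C(\sqrt\Lambda\,r(T)+\Lambda)B_j$. Hence~\eqref{eq:fresh} gives
\[
|\tilde\mu(a)|\le C|T|\sqrt L\Big(\frac{\sqrt\Lambda}{|T|^2\sqrt L}+\frac\Lambda{\sqrt R}\Big)\Pi\le C\sqrt\Lambda\,\Pi.
\]
Coordinate $a$ of~\eqref{eq:tilde} gives $|\mu(a)-\tilde\mu(a)|\le C\sqrt\Lambda\,\Pi$, because the factor $\rho(a)$ cancels. This proves the claim.

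Finally we compare $\mu$ with $\mu^{[a]}$ before clipping. If $a$ is in mode $1$, the latter equals $\tilde\mu$ off $a$ and vanishes at $a$. This adds at most $\rho(a)|\mu(a)|$ to the bound~\eqref{eq:tilde}. If $a$ is in the mode of a child $i$, it differs from $\tilde\mu$ by the contraction in which $g_i^{[a]}$ is replaced by $g_i^{[a]}(a)\1_a$. We have $|g_i^{[a]}(a)\1_a|_-\le2\rho(a)B_i$, by~\eqref{eq:IV} or because the child is trivial, so~\eqref{eq:transfer} applies. In both cases $|\mu-\mu^{[a]}|_+\le C\rho(a)\sqrt\Lambda\,\Pi$. Taking $C_*$ large closes the induction.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
The hypotheses give $s^2=\gamma/m^{K-1}=o(1)$, so Lemma~\ref{lem:cert} applies. Fix a rooted $\alpha$ with $|\alpha|\le D$.

{\bf Step 1: twigs.} A \emph{twig} is an edge of multiplicity one with $K-1$ \emph{private} vertices, meaning vertices that are not roots and lie in no other edge. Its remaining vertex is its \emph{base}. Deleting the twigs leaves a rooted hypergraph, the \emph{skeleton}, whose vertex set (with the roots) contains all bases. Suppose the skeleton has $n$ edge copies and $p$ non-root vertices. Put
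\[
\chi=(K-1)n-p\ge0.
\]
Let $j_u$ be the number of twigs with base $u$.

A private vertex enters an exploration only through its twig. So a twig is always owned by its base $u$, and its private vertices carry old labels that occur nowhere else in~\eqref{eq:U}. Averaging these labels turns the factor of the twig into
\[
sR^{-(K-1)/2}\big(h(z'_u)-h(z_u)\big).
\]
No constant factor is lost per twig, and this is what makes the bound sharp.

For each skeleton edge, choose its owner and one of the two terms of its difference. This writes $U_\alpha$ as a signed sum of at most $(2K)^n$ terms of the form
\begin{equation}\label{eq:term}
\frac{(sR^{(K-1)/2})^n}{R^{p+2}}\prod_u(sR^{-(K-1)/2})^{j_u}\cdot\tN,\qquad
\tN=\sum\ \prod_u\big(h(z'_u)-h(z_u)\big)^{j_u}\prod_e\tA_{(\text{labels of }e)}.
\end{equation}
The sum in $\tN$ is over the old labels of the $p$ non-root vertices, and the old labels of the roots equal $a$. The last product is over the skeleton. Each \emph{leg} of a skeleton edge, that is, each of its $K$ incidences with a vertex, carries either the old or the new label of that vertex.

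{\bf Step 2: cutting cycles.} For each non-root skeleton vertex $v$, choose an edge copy through which $v$ entered the exploration. This copy belongs to the skeleton and is owned by an earlier vertex, and its leg at $v$ carries $z'_v$. Call this leg a \emph{tree leg}. Besides the $n$ owner legs and the $p$ tree legs, there are exactly $\chi$ \emph{extra legs}. We detach each extra leg and attach it to a fresh summation variable $b$, in one of two ways.
\begin{itemize}
\item Suppose it carries a label $b_0$ that is not summed, namely a new label or $a$. Insert the factor $\1_{b_0}(b)$.
\item Suppose it carries a summed label $z'_v$. Insert $1\{b=z'_v\}=\E_\eta[\eta(b)\eta(z'_v)]$, with a fresh uniform sign vector $\eta\in\{\pm1\}^R$.
\end{itemize}
We regard the inserted vectors as ports; there are at most $2\chi$. At each non-root vertex with $j_u\ge1$, expand $(h(z'_u)-h(z_u))^{j_u}$ binomially and mark $u$ with the resulting exponent of $h(z'_u)$, even if that exponent is zero.

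For fixed $z$, signs and exponents, we now have a forest that does not depend on $\xi$. A non-root vertex is a child of the edge containing its tree leg. A fresh variable is a child of its edge, and has its port as its only child. An edge is a child of its owner if its owner leg carries a summed label. Otherwise the edge is the top of a tree. There are no cycles, because owners precede the vertices they bring in. The sum over labels factors over the trees, and each tree contributes one coordinate of its top message.

{\bf Step 3: bare edges.} Let $t$ be the number of skeleton edges whose owner leg carries a new label. If such an edge is bare, it forms a whole tree, with value $h(z_u)$. When $\iota_\alpha=1$, this has absolute value at most $\ell\le\sqrt\Lambda$. Let $n_0\le n-t$ be the number of the other bare edges.

A bare edge is not a twig, so one of its children $v$ has a second leg in $\alpha$. Since $v$ is trivial, $j_v=0$, so this leg is in the skeleton. It must carry $z_v$, for otherwise $v$ would have a child edge or a port. So it is one of the $t$ owner legs above, or an extra leg. Different bare edges have different children. Hence $n_0\le t+\chi$, and therefore
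\[
n_0\le(n+\chi)/2.
\]

{\bf Step 4: bounding $\tN$.} Apply Lemma~\ref{lem:tree} to each forest. On $\tG_0$, the product of its tree values is always at most $R^{(K+2)D}$ in absolute value. So the failure event in the lemma adds at most $1$ to the second moment. The factors $(q+1)^2$ and the constants of the edge nodes and ports multiply to at most $C^n$, because $\chi\le(K-1)n$.

When $\iota_\alpha=1$ we have $|h(z_u)|\le\ell$. The binomial expansion at a non-root vertex with $j\ge1$ twigs then contributes at most
\[
\sum_{i=0}^j\binom ji\ell^{j-i}\omega(i)\le\Omega(j):=C_*(j+1)^2\big[\sqrt L\,(3\ell)^j+(H+2\ell)^j/\Lambda\big].
\]
Put $\Omega(0)=1$. By Step 3, $\Lambda^{n-n_0}L^{n_0}\le(\Lambda L)^{n/2}L^{\chi/2}$. Minkowski's inequality now gives
\begin{equation}\label{eq:N}
\E_{\xi,z}[1_{\tG}\,\iota_\alpha\,\tN^2]\le C^{n+1}(\Lambda L)^{n/2}(D^8L^3)^\chi\prod_{u\text{ root}}(H+\ell)^{2j_u}\prod_{u\text{ non-root}}\Omega(j_u)^2.
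\end{equation}

{\bf Step 5: summation.} There are at most $d^{(K-1)j}/j!$ sets of $j$ twigs with a given base, and $s^2R^{-(K-1)}d^{K-1}=\gamma$. Let $\bar\gamma=(1+o(1))\gamma$ absorb the factor from Lemma~\ref{lem:cert}. Summing over the twigs at a root gives at most
\[
w_0=\exp\big(\bar\gamma(H+2\ell)^2\big)\le L^{2-2\epsilon+o(1)}.
\]
Summing over the twigs at a non-root vertex gives at most
\[
\sum_{j\ge0}\frac{\bar\gamma^j}{j!}\Omega(j)^2\le1+CL\bar\gamma\ell^2+C\ell^4w_0/\Lambda^2\le C\ell^3.
\]
The last step is where the value of the threshold matters: it ensures $w_0/\Lambda^2\le L^{-\epsilon+o(1)}$.

There are at most $C^{n+1}d^p(CD)^\chi$ skeletons with given $n$ and $p$. To see this, run a breadth-first search from the roots and record the number of not yet listed edges at each vertex. For each of the other $(K-1)n$ legs, record whether its vertex is new ($p$ times, with $d$ choices) or already seen ($\chi$ times, with at most $Kn+2$ choices).

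The squared prefactor in~\eqref{eq:term} combines with $d^p$ through the identity
\[
s^{2n}R^{(K-1)n-2p}d^p=\gamma^n(R^2/d)^\chi.
\]
By Lemma~\ref{lem:cert} and~\eqref{eq:N}, the hypergraphs with given $(n,\chi)$ therefore contribute to $\E[1_\tG\kappa_a^2]$ at most
\begin{equation}\label{eq:final}
\frac{CL^4}{R^4}\Big(C\ell^{3K}\gamma\sqrt{\Lambda L}\Big)^n\Big(\frac{CD^9L^3R^2}d\Big)^\chi.
\end{equation}
The first bracket is at most $C\ell^{3K+1}L^{-\epsilon/4}=o(1)$. The second is at most $C/L$; this is the only use of the upper bound on $D$. Hence $\E[1_\tG\kappa_a^2]\le CL^4/R^4$.

Put $\kappa=\sum_a\kappa_a$. Then $\E[1_\tG\kappa^2]\le CL^4/R^2$, so $\kappa^2\le L^5/R^2$ with high probability. For any $f$ of degree at most $D$, writing $\|f\|^2=\E[f^2\mid\xi]$,
\[
\E[(f-x)^2\mid\xi]\ge\frac1R-2\kappa\|f\|+\|f\|^2\ge\frac1R-\kappa^2.
\]
This proves~\eqref{eq:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}

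\begin{proof}
(a) With high probability every cluster has $O(m\log d)$ members. Consider two mean slices with labels $a,a'$. Their inner product is $\Delta^2\sum_b\pi_b\xi_{ab}\xi_{a'b}$, where $b\in[R]^{K-1}$, the weights $\pi_b$ sum to one, and $\max_b\pi_b\le d^{-1/4}$. By Bernstein's inequality this equals $\Delta^2(1\{a=a'\}+o(1))$ for all $a,a'$. The same inequality shows that, simultaneously for all pairs of distinct slices, the noise adds $O((\Delta+d^{(K-1)/2})\sqrt{\log d})$. This is less than $\Delta^2/4$ when $C$ is large.

(b) Write $C'$ for the constant in the statement, and put $r=\max(1,R^2/d)$. The hypothesis gives $s=o(1)$ and $\gamma\le r^{-(K-1)/2}(DL)^{-C'}$. So the derivation of~\eqref{eq:final} applies with $\epsilon=1/2$. If $r=1$ or $\chi\le(K-1)n/2$, the bound~\eqref{eq:final} is at most $CL^4R^{-4}2^{-n}$ when $C'$ is large.

In the remaining case, $R>\sqrt d$ and $p<(K-1)n/2$. By (G1), we can bound each skeleton factor in~\eqref{eq:U} by $Cs\sqrt L$, and each averaged twig by $sR^{-(K-1)/2}(H+\ell)$. With the counts from Step 5, the contribution of $(n,\chi)$ is at most
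\[
CR^{-4}w_0^{p+2}(CD)^\chi d^p(Cs^2L)^n.
\]
Here $w_0\le L^2$ and $d^ps^{2n}\le(s^2d^{(K-1)/2})^n\le(DL)^{-C'n}$. So this contribution is again at most $CL^4R^{-4}2^{-n}$. Summing over $\chi\le(K-1)n$ and over $n$ gives $\E[1_\tG\kappa_a^2]\le CL^4/R^4$, and we conclude as before.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{WZ} M. Wang and Y. Zeng. Multiway clustering via tensor block models. \emph{NeurIPS}, 2019. arXiv:1906.03807.
\bibitem{HLWZ} R. Han, Y. Luo, M. Wang, and A. R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{ZC} Y. Zhou and Y. Chen. Heteroskedastic tensor clustering. arXiv:2311.02306.
\bibitem{VL} I. V\"alimaa and L. Leskel\"a. Consistent spectral clustering in sparse tensor block models. arXiv:2501.13820.
\bibitem{LZ} Y. Luo and A. R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann. Statist.}, 2022.
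\bibitem{Kun} D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.
\bibitem{LG} Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.}, 2024.
\bibitem{EGV} B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025.
\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu. Submatrix localization via message passing. \emph{J. Mach. Learn. Res.}, 2018.
\bibitem{SoW} Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem{FS} D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
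\bibitem{KMS} V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{JL} I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 2009.
\bibitem{ScW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{Li} Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn, and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
\bibitem{Hut} M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 1989.
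\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Pet} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{TS} R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870.
\end{thebibliography}

\end{document}
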